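# The Complexity of KKT Points for Equality Constrained Optimization with One or Two Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

Prompted by the assumptions and test problems of Jin (2013), we determine the complexity of computing a KKT point of an equality constrained problem in terms of its degrees of freedom. The objective is linear, the constraints are quadratic, a feasible point is given, and the tolerance is written in binary. Any approximate KKT point is accepted, and so is a point that violates the stated bounds on the size or the regularity of the feasible set. With one degree of freedom the problem is complete for SOPL = PLS ∩ PPADS. With any fixed number from two upward it is PLS-complete. With one degree of freedom it becomes UEOPL-complete when a certificate against unimodality is also accepted. The hard instances have compact feasible sets and polynomially conditioned constraint Jacobians. Their number of variables is unbounded and their tolerance is exponentially small.

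## 1. Introduction

This paper concerns the equality constrained problem

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad c_i(x)=0,\quad i=1,\dots,m,\tag{1}$$

where $x\in\mathbb R^n$, the objective $f(x)=g^Tx$ is linear, and each $c_i$ is a polynomial of degree at most two. The number $d=n-m$ counts the degrees of freedom.

Jin [1], building on Su and Pu [2] and on the filter of Fletcher and Leyffer [3], proposed a composite-step method for smooth problems with equality constraints. Its analysis assumes bounded iterates and a Jacobian of uniformly full rank. Its goal is any feasible point at which the reduced gradient, a vector with $d$ entries, vanishes. Nineteen of the twenty test problems in [1] have $d\le2$, and reduced Hessian methods [4] are designed for large problems with small $d$. The general evaluation bounds are polynomial in $1/\varepsilon$ [5]. It is natural to ask whether regularity and a small $d$ allow a cost polynomial in $\log(1/\varepsilon)$, as they do for a function of one variable [6].

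Such questions are expressed through classes of total search problems, among them PLS [7] and CLS [8]. Fearnley et al. proved that computing a KKT point over a polytope is complete for CLS = PLS ∩ PPAD [9], even for quadratic programs over a box [10]; see also [11]. The closest result to ours is that of Hollender and Zampetakis [12]. They showed that unconstrained stationarity is PLS-complete in two variables when the objective is described by a program. The classes UEOPL and SOPL [13, 14] satisfy

$$\mathrm{UEOPL}\subseteq\mathrm{CLS}\subseteq\mathrm{SOPL}\subseteq\mathrm{PLS},\tag{2}$$

and each inclusion is strict in the black-box model [15]. The complete problems known to us for UEOPL and SOPL all have a circuit in their input.

We settle the question for (P), with a feasible starting point and a tolerance written in binary. The results are the following.

- (i) One degree of freedom gives SOPL. Hence finding any critical point of a linear function on a regular quadratic curve is at least as hard as finding a KKT point of a nonconvex quadratic program. It is strictly harder unless SOPL = CLS.
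- (ii) Two degrees of freedom give PLS, although saddle points and maximizers are accepted. Further degrees of freedom add no difficulty.
- (iii) The unimodal version of the problem on a curve gives UEOPL. Thus UEOPL and SOPL have complete problems whose input is a list of rational numbers.
- (iv) The hardness holds under boundedness and rank assumptions of the kind used in [1], with constants polynomial in $n$.

Section 2 defines the problems and collects some tools. Section 3 describes the reduction, and Section 4 proves the completeness theorem. Section 5 discusses its meaning for numerical methods.

## 2. Preliminary and Problem Formulations

We write $A(x)=\nabla c(x)\in\mathbb R^{n\times m}$. Norms are Euclidean unless marked otherwise.

*2.1. The Search Problems.* An instance of $\mathrm{KKT}_d$ consists of rational data $(g,c,x_0,R,\varepsilon)$, written in binary, with $n-m=d$ and $c(x_0)=0$. The number $R\ge2$ bounds $\|g\|$ and the Frobenius norms of $A(x_0)$ and of the constant array $\nabla^2c$. In particular, $A$ is $R$-Lipschitz. The tolerance satisfies $0<\varepsilon\le R^{-10}$.

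A *solution* is a rational point $x$ of polynomial bit length with $\|c(x)\|\le\varepsilon$ that satisfies one of these conditions:

- (S1) $\min_\lambda\|g+A(x)\lambda\|\le\varepsilon$;
- (S2) $\|x-x_0\|\ge R$ or $\sigma_{\min}(A(x))\le1/R$.

Both can be checked in polynomial time. The left side of (S1) is the norm of the reduced gradient for an orthonormal null space basis.

An instance is *regular* if no $x$ with $\|c(x)\|\le1/R$ satisfies (S2). Its feasible set is then a compact $d$-dimensional manifold, and all its solutions are approximate KKT points.

For $d=1$, let $J(x)=[g,A(x)]^T$. The problem $\mathrm{UKKT}$ has the same instances as $\mathrm{KKT}_1$. Besides a solution, it accepts

- (S3) two points with $\|c(x)\|,\|c(x')\|\le\varepsilon^4$, $f(x)=f(x')$, $\|x-x'\|\ge\varepsilon^2$, and $\det J(x)\det J(x')>0$.

*2.2. The Complexity Classes.* A *line graph* is given by circuits for a vertex set $\mathcal V\subseteq\{0,1\}^N\setminus\{0\}$ and for maps $S,P:\mathcal V\to\mathcal V\cup\{0\}$. For vertices $v,w$ we require that $S(v)=w$ if and only if $P(w)=v$, and then $v\to w$ is an edge. A vertex is a *sink* if $S(v)=0$, a *source* if $P(v)=0$, and an *end* in either case.

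A *line system* also has a height circuit $H:\mathcal V\to\{0,\dots,2^N-1\}$ that decreases strictly along edges. These requirements can be enforced by deleting offending edges. A *conflict* is a pair of distinct vertices $v,w$ with $H(v)=H(w)$, or with $S(v)\neq0$ and $H(S(v))<H(w)<H(v)$.

Suppose that a source $v_0$ of height $2^N-1$ is given. Up to notation, the classes in [13, 14] consist of the total search problems that reduce in polynomial time to the following tasks.

- SOPL: find a sink.
- UEOPL: find a sink, a source other than $v_0$, or a conflict.

The identity SOPL = PLS ∩ PPADS is proved in [14].

We also use the PLS-complete problem Iter (see [9]). Its input is a circuit $\Gamma:\{1,\dots,Q\}\to\{1,\dots,Q\}$, where $Q$ is a power of two, $\Gamma(v)\ge v$, and $\Gamma(1)>1$. Call $v$ *active* if $\Gamma(v)>v$. The task is to find an active $v$ such that $\Gamma(v)$ is inactive.

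*2.3. Local Solvability on Level Sets.* Away from solutions, the objective is a local coordinate on a feasible curve.

**Lemma 1.** *Let $d=1$ and $\|c(x)\|\le\varepsilon$, and suppose that $x$ satisfies neither (S1) nor (S2). Let $\hat c-c$ be $\varepsilon^2$-Lipschitz, and let $\mathcal B$ be the closed ball of radius $2\varepsilon^2$ about $x$. Then $\det J$ has a constant nonzero sign on $\mathcal B$. If $\|(f,\hat c)(x)-b\|\le\varepsilon^4$, the map*

$$y\mapsto y-J(x)^{-1}\big((f,\hat c)(y)-b\big)\tag{3}$$

*is a contraction of $\mathcal B$ with ratio at most $1/2$, and its fixed point is within $\varepsilon^2/4$ of $x$.*

*Proof.* For a unit vector $(\alpha,\lambda)$, put $\omega=\|\alpha g+A(x)\lambda\|$. Since (S1) and (S2) fail, $|\alpha|\le\omega/\varepsilon$ and $\|\lambda\|\le R(\omega+R|\alpha|)$. Hence $1\le2R^2\omega/\varepsilon$, that is, $\|J(x)^{-1}\|\le2R^2/\varepsilon$.

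On $\mathcal B$ we have $\|J(y)-J(x)\|\le2R\varepsilon^2$, and

$$\frac{2R^2}{\varepsilon}\,(2R\varepsilon^2+\varepsilon^2)\le6R^3\varepsilon<\frac12.\tag{4}$$

This gives the sign and the Lipschitz bound. The map moves $x$ by at most $2R^2\varepsilon^3\le\varepsilon^2/8$, which gives the remaining claims. □

This lemma explains (S3). Call the problem *unimodal* if the feasible set is one regular closed curve on which $f$ has exactly two critical points. On the two arcs between them, $f$ is injective and $\det J$ has opposite signs. If neither point of an (S3) pair is a solution, Lemma 1 with $\hat c=c$ gives two distinct feasible points with the same objective value and the same sign. Such a pair therefore certifies that the problem is not unimodal.

*2.4. The Switching Functions.* Let $\Omega(t)=0$ for $t\le0$, $\Omega(t)=1$ for $t\ge1$, and $\Omega(t)=(1+e^{1/t-1/(1-t)})^{-1}$ otherwise. Then

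$$\Omega(t)+\Omega(1-t)=1,\qquad \Omega'\ge8\Omega(1-\Omega),\qquad |\Omega^{(j)}|\le C^{j+1}(j!)^2,\tag{5}$$

where the last inequality is the standard Gevrey bound. The window $\omega_{\alpha,\beta}(t)=\Omega((\beta-|t|)/(\beta-\alpha))$ equals $1$ for $|t|\le\alpha$ and $0$ for $|t|\ge\beta$.

Given an integer $M$, put $\alpha_k=0.9-k/(10M)$ and define on $[-1,1]$

$$\begin{gathered}\chi=\omega_{0.4,0.6},\qquad \kappa=\omega_{0.6,0.7},\qquad \sigma_k=\omega_{\alpha_k,\alpha_{k-1}}\quad(1\le k\le M),\\ \xi(t)=\Omega(5t+\tfrac12)\,\omega_{0.8,0.9}(t).\end{gathered}\tag{6}$$

These functions and $t\chi(t)$, extended with period $2$, are the *switching functions*. Note that $\chi(t)+\chi(t-1)=1$. If $\sigma_k(t)>0$, then $\sigma_j(t)=1$ for every $j<k$.

By (5) and integration by parts, the $j$th Fourier coefficient of a switching function is at most $C'M\exp(-\sqrt{|j|/(C'M)})$ for an absolute constant $C'$. The same bound controls the aliasing error of the trapezoidal rule. Thus a rational trigonometric polynomial within $2^{-\ell}$ in the $C^1$ norm can be computed in time polynomial in $M$ and $\ell$, and it has polynomial degree.

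Finally, let $\rho(y)=3y^2-2y^3$, applied to vectors by coordinates. For $b\in\{0,1\}$,

$$\rho(b)=b,\qquad\rho'(b)=0,\qquad|\rho(y)-b|\le4(y-b)^2\quad\text{if }|y-b|\le\tfrac12.\tag{7}$$

## 3. Description of the Reduction

We first encode a line graph by smooth equations driven by a clock. Two registers take turns to hold a vertex, as in the path embeddings of [16, 17]. The gates of a circuit are switched on one at a time and later erased in reverse order, following Bennett [18]. A gate that is switched on reads only Boolean values. By (7), the depth of the circuit then does not affect the conditioning.

*3.1. The System with One Clock.* Consider a line graph that is *alternating*: each vertex has a type in $\{0,1\}$, namely its last bit, and each edge changes the type. Take a circuit of $M$ NAND gates, in topological order, that computes $P(v)$, $S(v)$, the height $H(v)$ if there is one, and two bits $B_0(v),B_1(v)$. Here $B_a(v)=0$ exactly when $v$ is a vertex of type $a$. Outside $\mathcal V$, set $P=S=H=0$. Let $Z(v)\in\{0,1\}^M$ list the gate values.

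The clock is $\theta\in\mathbb R/2\mathbb Z$. For $a\in\{0,1\}$, let $t_a\in[-1,1]$ represent $\theta-a$, and introduce a register $r^a\in\mathbb R^N$ and a workspace $z^a\in\mathbb R^M$. Apply $\rho$ to the output coordinates of $z^a$ for $P$, $S$, $B_a$, and $H$. Call the results $P^a$, $S^a$, $B^a$, and $H^a$, where $H^a$ is the sum with binary weights. Put $D^a=(1-\xi(t_a))P^a+\xi(t_a)S^a$. The equations are

$$z_k^a=\sigma_k(t_a)\,\big[1-\rho(p)\rho(p')\big],\tag{8}$$

$$r^a=\kappa(t_a)\,\rho(r^a)+(1-\kappa(t_a))\,D^{1-a},\tag{9}$$

$$e^a=\kappa(t_a)\,\Big(2B^a,\ \ 100\,r^a\circ(1-r^a),\ \ 100\,(r^{1-a}-D^a)\Big),\tag{10}$$

$$s^2+\frac{\|u\|^2}{4\nu}+\|e\|^2=1.\tag{11}$$

In (8), $p$ and $p'$ are the coordinates of $(r^a,z^a)$ that feed gate $k$. The symbol $\circ$ is the product by coordinates. The vector $u\in\mathbb R^\nu$ collects all registers and workspaces, $e$ collects the new variables $e^a$, and $s$ is a scalar variable. For a line system, the objective is

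$$F=2^{-N}\sum_a\chi(t_a)\,(H^a-t_a).\tag{12}$$

Let $v$ be a vertex of type $a$, and let $|t|\le0.6$. Write $v^+=S(v)$ and $v^-=P(v)$, with $\pm$ the sign of $t$. The *ideal state* at position $(v,t)$ has $\theta=a+t$ and

$$\begin{gathered}r^a=v,\qquad z^a=Z(v),\\ r^{1-a}=(1-\xi(t))v^-+\xi(t)v^+,\qquad z_k^{1-a}=\sigma_k(1-|t|)\,Z_k(v^\pm),\end{gathered}\tag{13}$$

with $e$ given by (10). On ideal states, we denote the objective by $\varphi$ and put $\Phi=1-\|u\|^2/(4\nu)-\|e\|^2$. Both are functions of the position.

*3.2. The System with Two Clocks.* Let $T_1,T_2\le2^N$ be even powers of two, and let a circuit compute a function $h:\mathbb Z/T_1\times\mathbb Z/T_2\to[0,8)$ in fixed point binary notation. Take one copy of (8)–(10) for each of the directed cycles $\mathbb Z/T_1$ and $\mathbb Z/T_2$, with parity as the type. Primes mark the second copy. Pad all circuits to $M$ gates.

Add four workspaces $z^{ab}$ that evaluate $h$ on $(r^a,r'^b)$. They obey (8) with the coefficient $\sigma_k(t_a)\sigma_k(t'_b)$, and $h^{ab}$ denotes their output, read through $\rho$. Impose a single equation (11) on all the variables, and set

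$$F=\sum_{a,b}\chi(t_a)\chi(t_b')\Big(h^{ab}-\frac{t_a}{T_1}+\frac{t'_b}{T_2}\Big).\tag{14}$$

An ideal state consists of an ideal state for each cycle, with each $z_k^{ab}$ equal to its coefficient times the Boolean gate value, or to $0$ when the coefficient vanishes. Its position is $(i+t,j+t')$, where $i,j$ are the two vertices. We define $\varphi$ and $\Phi$ as before.

*3.3. The Quadratic Instance.* Write either system as $G(\theta,w)=0$, where $w=(u,e,s)$ and $\theta$ consists of $d\in\{1,2\}$ clocks. There are as many equations as coordinates of $w$. Let $L=N+M$.

**Algorithm 2.**

*Step 0.* Take a clock system and one vertex for each clock. Set $\ell=C_0L$ and $\varepsilon=2^{-\ell}$, where $C_0$ is a large constant.

*Step 1.* Replace each switching function by a rational trigonometric polynomial within $\varepsilon^4$ in the $C^1$ norm. Let $K$ bound the degrees.

*Step 2.* Represent each clock by a complex variable $\tau$, standing for $e^{i\pi\theta}$, with the equation $|\tau|^2=1$. Add variables $\tau_2,\dots,\tau_K$ with $\tau_{k+1}=\tau_k\tau$ and $\tau_1=\tau$. Split all of these into real and imaginary parts. Add a variable for the value of each trigonometric polynomial, defined by a linear equation.

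*Step 3.* Equations (8)–(10) and $F$ are now polynomials of bounded degree. Add a variable for each monomial needed, defined as a product of two earlier variables. Add a last variable equal to $F$, and let $f$ be this variable. Denote the equations introduced in Steps 2 and 3 by $c^{\rm I}=0$. Let $c^{\rm II}=0$ consist of the equations (8)–(10), written linearly in the monomials, and of (11) unchanged.

*Step 4.* Let $X(\theta,w)$ be the solution of $c^{\rm I}=0$ determined by $(\theta,w)$. Let $x_0$ be its value at the ideal state of the given vertices with local time $0$, taking a rational $s$ within $\varepsilon^4$ of $\sqrt\Phi$. Subtract the constant $c^{\rm II}(x_0)$ from $c^{\rm II}$.

*Step 5.* Output $f$, $c=(c^{\rm I},c^{\rm II})$, $x_0$, $\varepsilon$, and $R$, where $R$ is a sufficiently large polynomial in $L$ and $\ell$.

*Remark 3.* The output has a linear objective, quadratic constraints, $d$ degrees of freedom, and a rational feasible point. The variable $s$ occurs only in (11).

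*Remark 4.* We write $a\lesssim b$ when $a\le p(L,\ell)\,b$ for a fixed polynomial $p$. Finitely many such polynomials occur, and none depends on $R$ or $C_0$. We choose the polynomial $R$ after them. We then choose $C_0$ so large that $\varepsilon\le R^{-10}$ and $p(L,\ell)\,2^N\varepsilon<1$ for each of them.

## 4. Completeness of the Problems

We prove the upper bounds first, then analyze Algorithm 2, and then give the three reductions. In the next two lemmas we translate $x_0$ to $0$ and assume that it is not a solution.

**Lemma 5.** *The problem $\mathrm{KKT}_d$ is in PLS, even when $d$ is part of the input.*

*Proof.* Let $\Psi=f+2R^2\varepsilon^{-2}\|c\|^2$. If $\|x\|\le R+1$ and $\Psi(x)\le0$, then $\|c(x)\|\le\varepsilon$. If such a point satisfies neither (S1) nor (S2), then $\|x\|<R$ and $\|\nabla\Psi(x)\|>\varepsilon$.

Let $\Lambda\ge1$, polynomial in $R$ and $1/\varepsilon$, bound $2\|\nabla\Psi\|$ and $\|\nabla^2\Psi\|$ on the ball of radius $R+1$. The step $-\nabla\Psi(x)/\Lambda$ has length at most $1/2$ and reduces $\Psi$ by at least $\varepsilon^2/(2\Lambda)$. Rounding to a fixed rational grid with error at most $\varepsilon^2/(2\Lambda^2)$ keeps half of this reduction and stays in the ball. This defines a local search, started at $0$, on points of polynomial bit length. It stops only at solutions. □

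**Lemma 6.** *The problem $\mathrm{KKT}_1$ is in SOPL, and $\mathrm{UKKT}$ is in UEOPL.*

*Proof.* We use a piecewise linear approximation, in the spirit of [19], to give points on the curve exact names. Write the quadratic part of $c$ as a linear combination of the squares $x_i^2$ and $(x_i+x_j)^2$. Replace the function $t^2$ by its piecewise linear interpolant on $\eta\mathbb Z$. The interpolation error is at most $\eta^2/4$ and is $\eta$-Lipschitz. For a suitable $\eta$ of polynomial bit length, the resulting map $\hat c$ satisfies $\hat c(0)=0$ and $\|\hat c-c\|\le\varepsilon^4$, and $\hat c-c$ is $\varepsilon^2$-Lipschitz.

Call $y$ a vertex of level $j$ if it satisfies neither (S1) nor (S2) and

$$\hat c(y)=0,\qquad f(y)=-j\varepsilon^4,\quad j\in\mathbb Z_{\ge0},\qquad \det J(y)\det J(0)>0.\tag{15}$$

Then $j\le R^2/\varepsilon^4$. By Lemma 1, the ball of radius $2\varepsilon^2$ about $y$ contains exactly one zero of $\hat c$ at each of the levels $j-1$, $j$, and $j+1$. Denote them by $y^-$, $y$, and $y^+$.

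Each of these points solves the linear system given by an affine piece of $(f,\hat c)$. That system is nonsingular by (4), and its coefficients have polynomial bit length. So the points are rational, with a uniform polynomial bound on their length. We compute $y^\pm$ exactly in polynomial time by iterating (3) with rounding and then applying continued fractions to each coordinate [20, Chapter 5].

Set $S(y)=y^+$ and $P(y)=y^-$ when these points are vertices. Otherwise let $y$ be a sink or a source, respectively. Local uniqueness shows that $S$ and $P$ are consistent. Encode vertices in lowest terms by $N$ bits and use the height $2^N-1-j$. This is a line system whose given source is the origin.

If $y$ is a sink, then $y^+$ satisfies (15) but is not a vertex, so it is a solution. This proves the first claim.

For the second, a source of positive level gives the solution $y^-$ in the same way. Any other source distinct from the origin, and any conflict, gives two distinct vertices of the same level. They are more than $2\varepsilon^2$ apart, so they satisfy (S3). □

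**Lemma 7.** *The ideal states satisfy (8)–(10). At these states, the right sides of (8) and (9) have zero derivative with respect to $u$. Moreover, the following statements hold.*

*(a) If no vertex of the position is an end, then $\Phi\ge3/4$.*

*(b) If $-1/4\le\Phi\le1/2$, then $d=1$ and $|\Phi'|\ge1$.*

*(c) Let $d=1$ and let $v$ not be an end. Then $\varphi'\le-2^{-N}$, and for $|t|\le1/2$ the value $2^N\varphi$ lies in*

$$I_v=\Big[\tfrac12\big(H(v)+H(v^+)\big),\ \tfrac12\big(H(v)+H(v^-)\big)\Big].\tag{16}$$

*The ideal states at $(v,1/2)$ and $(v^+,-1/2)$ coincide.*

*Proof.* Consider (13). The register $r^{1-a}$ equals $v^\pm$ for $|t|\ge0.1$. Its gates are all off for $|t|\le0.1$ and all on for $|t|\ge0.2$. Its coefficient $\kappa(1-|t|)$ vanishes for $|t|\le0.3$. Whenever a gate has a nonzero coefficient, all earlier gates in its workspace have coefficient $1$. This also holds for the workspaces $z^{ab}$.

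Hence every variable that occurs with a nonzero coefficient on the right of (8) or (9) is Boolean, and it occurs through $\rho$. The first two assertions follow from (7).

Next, $e^a=0$. If $v^\pm$ is a vertex, then $e^{1-a}=0$ too, because $D^{1-a}=v$ for $|t|\ge0.3$. Since $\|u\|^2\le\nu$, this proves (a).

If $v^\pm=0$, then $\|e\|^2=E\kappa^2$, where $E=4+10^4\|v\|^2$ and $\kappa=\kappa(1-|t|)$. The hypothesis of (b) forces this case and gives $1/4\le E\kappa^2\le5/4$. Thus $0<\kappa<0.6$, and $u$ is locally constant. By (5),

$$|\Phi'|=2E\kappa|\kappa'|\ge160E\kappa^2(1-\kappa)\ge1.\tag{17}$$

For (c), we have

$$2^N\varphi=\chi(t)\big(H(v)-t\big)+(1-\chi(t))\big(H(v^\pm)-t\pm1\big).\tag{18}$$

Its derivative is $-1+\chi'(t)(H(v)-H(v^\pm)\mp1)\le-1$. Since $\chi(\pm1/2)=1/2$, its values at $t=\pm1/2$ are the endpoints of $I_v$. The last assertion follows from (13). □

**Lemma 8.** *Suppose that $\|G(\theta,w)\|\le\delta$, where $\delta$ is below a suitable inverse polynomial in $L$. For each clock, choose $a$ with $|t_a|\le1/2$ and round $r^a$. This gives a vertex of type $a$, and $(u,e)$ is within $\lesssim\delta$ of the corresponding ideal state at $\theta$. Furthermore,*

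$$|s^2-\Phi|\lesssim\delta,\qquad 1\lesssim\sigma_{\min}(\nabla G(\theta,w)).\tag{19}$$

*If no vertex so obtained is an end, then for every $\lambda$,*

$$\|\nabla\varphi\|\lesssim\|\nabla F(\theta,w)+\nabla G(\theta,w)\lambda\|+\delta(1+\|\lambda\|).\tag{20}$$

*Proof.* Assume $\delta\le0.01$. By (11), $\|e\|\le1+\delta$. Since $\kappa(t_a)=1$, equation (10) shows that each coordinate of $r^a$ is at a distance $\beta\le0.03$ from $\{0,1\}$. Then (7) and (9) give $\beta\le\beta/4+\delta$. So $r^a$ is within $2\delta$, in each coordinate, of a Boolean string $v$.

If the inputs of a gate are within $2\delta$ of Boolean values, then by (7) and (8) its error is at most $48\delta^2+\delta\le2\delta$. A gate with coefficient zero has error at most $\delta$. By induction, $\|z^a-Z(v)\|_\infty\le2\delta$. Equation (10) also gives $|2B^a|\le1+2\delta$. Hence $B_a(v)=0$, and $v$ is a vertex of type $a$.

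Each coordinate of $D^a$ is within $16\delta^2$ of its ideal value. By (10), each coordinate of $r^{1-a}$ therefore has an error $\beta\le0.03$. If $\kappa(t_{1-a})=0$, then (9) gives $\beta\le\delta+16\delta^2$. Otherwise the ideal value is Boolean, and (9) gives $\beta\le\beta/4+\delta+16\delta^2$. In both cases $\beta\le2\delta$.

The gate induction now applies to $z^{1-a}$ and to the workspaces $z^{ab}$. The estimates for $e$ and $s^2$ follow from (10) and (11).

Consider next the ideal state with the same $\theta$ and $s$. By Lemma 7, the Jacobian of (8)–(10) with respect to $(u,e)$ is block triangular with two identity blocks on its diagonal. Its inverse has norm $\lesssim1$. After $(u,e)$ is eliminated, equation (11) has the gradient $(-\nabla\Phi,2s)$ with respect to $(\theta,s)$. Either $|s|\ge1/2$, or Lemma 7(b) gives $\|\nabla\Phi\|\ge1$. So the full Jacobian has a right inverse of norm $\lesssim1$.

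If no vertex is an end, then $|s|\ge1/2$. Differentiate the ideal state with respect to one clock and append the $s$-component $\partial\Phi/(2s)$. The resulting vector has norm $\lesssim1$ and lies in the kernel of the Jacobian. Its product with $\nabla F$ is $\partial\varphi$.

The second derivatives of $F$ and $G$ are $\lesssim1$ on the bounded region considered. Moving from the ideal state to $w$ therefore gives (19) and (20). □

**Lemma 9.** *Algorithm 2 runs in polynomial time and produces a regular instance with $R$ bounded by a polynomial in $n$. If $\|c(x)\|\le\delta\le1/R$, then $x$ determines $(\theta,w)$ with*

$$\|x-X(\theta,w)\|\lesssim\delta,\qquad\|G(\theta,w)\|+|f(x)-F(\theta,w)|\lesssim\delta+\varepsilon^4.\tag{21}$$

*The vertices in Lemma 8 can be read from $x$ in polynomial time. If $x$ is a solution, then one of them is an end, or $\|\nabla\varphi\|<2^{-N}$ at the corresponding position.*

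*Proof.* The running time follows from Section 2.4. All coefficients have magnitude $\lesssim1$, and the constant subtracted in Step 4 is $\lesssim\varepsilon^4$.

Let $\|c(x)\|\le\delta\le1/R$. Equation (11) gives $\|w\|\lesssim1$. Also $\big||\tau|-1\big|\le\delta$, and we set $\theta=(\arg\tau)/\pi$. For $R\ge K$, the powers $|\tau|^k$ with $k\le K$ are bounded by a constant. The errors in the variables $\tau_k$ are therefore $O(K\delta)$. The other auxiliary variables lie in a bounded number of layers. This proves the first estimate in (21).

On the bounded region, $c^{\rm II}\circ X$ and $f\circ X$ differ from $G$ and $F$ by $\lesssim\varepsilon^4$ in the $C^1$ norm. This proves the second estimate. For large $R$, Lemma 8 applies. The index $a$ is found from the sign of $\operatorname{Re}\tau$.

The same forward substitution shows that, at $X(\theta,w)$, the Jacobian $Dc^{\rm I}$ has a right inverse of norm $\lesssim1$. Moreover, $Dc^{\rm I}DX=0$ and $\|DX\|\lesssim1$. By (19), $Dc^{\rm II}DX$ also has a right inverse of norm $\lesssim1$. To solve a linear system with matrix $Dc$, first solve its block $\rm I$, and then correct its block $\rm II$ within the range of $DX$. Thus $1\lesssim\sigma_{\min}(A)$ at $X(\theta,w)$, and by (21) also at $x$. Since $\|x-x_0\|\lesssim1$, a large polynomial $R$ makes the instance regular.

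A solution therefore satisfies (S1), with a multiplier $\lambda=(\lambda^{\rm I},\lambda^{\rm II})$ of norm $\lesssim1$. Replace $x$ by $X(\theta,w)$ in (S1) and multiply by $DX^T$. This gives $\|\nabla F+\nabla G\lambda^{\rm II}\|\lesssim\varepsilon$. The last assertion follows from (20) and Remark 4. □

Every line system can be made alternating. Split $v$ into $(v,0)\to(v,1)$, with heights $2H(v)+1$ and $2H(v)$, and join $(v,1)$ to $(S(v),0)$. Ends and conflicts of the new system give ends and conflicts of the old one. We do this, and pad the labels, before each use of Algorithm 2 with one clock. By Lemmas 7(c) and 9, *every solution of the resulting instance then reveals an end.*

**Lemma 10.** *The problem $\mathrm{KKT}_1$ is SOPL-hard on regular instances with $R$ polynomial in $n$.*

*Proof.* Given a line system, we build one whose ends all correspond to its sinks. First extend every source $v$ upward by a chain of new vertices $(v,j)$ of height $j$, for $H(v)<j\le2^N$. Every source now has height $2^N$.

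Take a second copy of the extended system, reverse its edges, and replace each height $j$ by $2^{N+1}+1-j$. For each source of the first copy, add an edge to it from its twin in the second copy. All these operations are local, so the result is described by circuits of polynomial size.

The ends of this system are exactly the two copies of the original sinks. Apply Algorithm 2, starting from a copy of $v_0$. Every solution reveals a sink of the given system. □

**Lemma 11.** *The problem $\mathrm{UKKT}$ is UEOPL-hard on regular instances with $R$ polynomial in $n$.*

*Proof.* Take the given system and a reversed copy with heights $2^{N+1}-1-H(v)$. Add one edge, from the twin of $v_0$ to $v_0$. The height ranges of the two copies are disjoint, and the new edge lowers the height by one. So every end or conflict of the joined system solves the given problem. Apply Algorithm 2. Since a solution reveals an end, it remains to treat an (S3) pair $x,x'$.

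Let $v,v'$ be the vertices read from the pair. We may assume that neither is an end and that $H(v')\le H(v)$. By (21) and Lemma 8, the two values of $\varphi$ differ by $\lesssim\varepsilon^4$. The intervals $I_v$ and $I_{v'}$ have endpoints in $\frac12\mathbb Z$, so they intersect.

Suppose that $v'\notin\{v,S(v)\}$. If $H(v')\ge H(S(v))$, then $v'$ forms a conflict with $v$ or with $S(v)$. Otherwise, the intersection gives

$$H(P(v'))+H(v')\ge H(v)+H(S(v)).\tag{22}$$

Hence $H(P(v'))>H(v)>H(v')$, which is again a conflict.

Suppose now that $v'\in\{v,S(v)\}$. By Lemma 7(c), both positions lie on one arc, along which $\varphi$ has slope at most $-2^{-N}$. They are therefore $\lesssim2^N\varepsilon^4$ apart. The same bound holds for the differences in all coordinates of $x,x'$ other than $s$. It also holds for $\big||s|-|s'|\big|$, because $|s|,|s'|\ge1/2$.

Let $\bar x$ be $x$ with the sign of $s$ changed. Then $x'$ is at distance less than $\varepsilon^2$ from $x$ or from $\bar x$. The first case contradicts (S3).

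In the second case, $\bar x$ satisfies neither (S1) nor (S2), since its vertex $v$ is not an end. By Lemma 1, $\det J(x')$ has the sign of $\det J(\bar x)$. By Remark 3, $\det J(\bar x)=-\det J(x)$. This also contradicts (S3). □

For two degrees of freedom we need a function on a torus whose critical points all reveal solutions of Iter. The idea of hiding both the minima and the maxima of a periodic function is due to [12], which builds on [9]. We give a construction suited to (14).

Consider an array $k:\mathbb Z^2\to\mathbb Z$ and a square $\{i,i+1\}\times\{j,j+1\}$. The square has a *rise* if $k$ increases from row $i$ to row $i+1$ in one of its columns. It has a *drop* if $k$ decreases from column $j$ to column $j+1$ in one of its rows. It is *bad* if it has both.

**Lemma 12.** *Given an instance of Iter, put $T_1=16Q$ and $T_2=4Q$. There is an array $k$, computable in polynomial time, such that*

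$$k(i+T_1,j)=k(i,j)+1,\qquad k(i,j+T_2)=k(i,j)-1,\tag{23}$$

*and $-1\le k\le2$ on $[0,T_1)\times[0,T_2)$. The row index of every bad square gives a solution of Iter.*

*Proof.* We first describe a sequence of rows that removes a pit. Let $Y_v=\{-v':v'\ge v,\ v'\text{ active}\}$. For an active $v$, define the sets of integers

$$Y_v'=Y_v\cup[-\Gamma(v),-v],\qquad Y_v''=Y_{\Gamma(v)}\cup\{-\Gamma(v)\}.\tag{24}$$

For an inactive $v$, put $Y_v'=Y_v''=Y_v$, which equals $Y_{v+1}$. Take the rows $-\mathbf 1_Y$ as $Y$ runs through

$$\{-1\},\ Y_1,\ Y_1',\ Y_1'',\ Y_2,\ \dots,\ Y_Q=\emptyset.\tag{25}$$

A rise occurs only where a column leaves $Y$. From $Y'_v$ to $Y_v''$, such columns lie to the right of $-\Gamma(v)$. Both rows are nondecreasing from column $-\Gamma(v)$ onward, so no square is bad. From $Y_v''$ to $Y_{v+1}$, a column leaves only if $v$ is active and $\Gamma(v)$ is inactive. No column leaves in the other transitions. So a bad square identifies a solution.

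The sequence has $3Q-2$ transitions. It may be added to any background that is constant on the columns $[-Q-1,0]$.

The transformation $k(i,j)\mapsto-k(-i,-j)$ preserves rises and drops. It turns (25) into a sequence that creates a peak of height $1$ at column $1$, on a background constant on $[0,Q+1]$.

Start from the row $b(j)=-\lfloor j/T_2\rfloor$, and repeat every change with period $T_2$.

1. Create a peak at column $2Q-1$. This uses the columns $[2Q-2,3Q-1]$, where $b=0$.
2. Raise the columns $1,\dots,2Q-2$ to $1$ in a single transition. Both rows are nondecreasing on $[0,2Q-1]$, so no square is bad. The row is now $b(j-2Q)$, with pits at the multiples of $4Q$.
3. Remove the pit at column $4Q$. This uses the columns $[3Q,4Q+1]$, where $b(j-2Q)=0$.

This takes $6Q-3$ transitions. Repeat the last row until row $8Q$ is reached, and extend the array by $k(i+8Q,j)=k(i,j-2Q)$. The stated bounds and (23) follow. Each entry needs at most two evaluations of $\Gamma$. □

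**Lemma 13.** *For every fixed $d\ge2$, the problem $\mathrm{KKT}_d$ is PLS-hard on regular instances with $R$ polynomial in $n$.*

*Proof.* With the array of Lemma 12, put $h(i,j)=2+k(i,j)-i/T_1+j/T_2$. This function is periodic and has dyadic values in $[0,8)$. Apply Algorithm 2 to the system with two clocks.

Let $\chi_0$ equal $\chi$ on $[-1,1]$ and $0$ elsewhere. By (14), the objective at position $(y_1,y_2)$ is

$$\varphi(y_1,y_2)=2-\frac{y_1}{T_1}+\frac{y_2}{T_2}+\sum_{i,j}k(i,j)\,\chi_0(y_1-i)\,\chi_0(y_2-j).\tag{26}$$

On each unit square, the sum interpolates the four corner values with monotone weights. If the square has no rise, then $\partial_1\varphi\le-1/T_1$. If it has no drop, then $\partial_2\varphi\ge1/T_2$. Hence $\|\nabla\varphi\|\ge2^{-N}$ on every square that is not bad.

Cycles have no ends. By Lemma 9, the position of every solution therefore lies in a bad square. The vertex read from the first clock leaves two candidates for its row index, and one of them gives a solution of Iter.

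For $d\ge3$, add variables $y\in\mathbb R^{d-1}$ and the equation $\|y\|^2=1$, leaving the objective unchanged. The Jacobian is block diagonal. The enlarged instance is thus regular for a large polynomial $R$, and its solutions project to solutions for $d=2$. □

**Theorem 14.** *For the search problems of Section 2.1, the following statements hold.*

*(i) $\mathrm{KKT}_1$ is complete for $\mathrm{SOPL}=\mathrm{PLS}\cap\mathrm{PPADS}$.*

*(ii) $\mathrm{KKT}_d$ is PLS-complete for every fixed $d\ge2$.*

*(iii) $\mathrm{UKKT}$ is UEOPL-complete.*

*In each case, hardness holds on regular instances in which $R$ is bounded by a polynomial in $n$.*

*Proof.* Lemmas 5 and 6 give membership. Lemmas 10, 13, and 11 give hardness in (i), (ii), and (iii), respectively. □

## 5. Consequences for Numerical Methods

Table 1 places Theorem 14 beside the known result for box constraints. For $d=0$, the given feasible point is already a solution.

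TABLE 1: Complexity of computing an approximate KKT point.

| Problem | Degrees of freedom | Complete for |
|---|---|---|
| (P), unimodal version | 1 | UEOPL |
| Quadratic program over a box [10] | unbounded | CLS |
| (P) | 1 | SOPL |
| (P) | any fixed $d\ge2$ | PLS |

Suppose that some method solved all regular instances with $d=1$ in time polynomial in $R$ and the input length, which includes $\log(1/\varepsilon)$. Then every problem in SOPL, and hence in CLS, would be solvable in polynomial time. For $d=2$, the same would follow for PLS. This applies to filter, penalty, and reduced Hessian methods alike, and the difficulty is present even though the starting point is feasible.

The theorem is a worst-case statement about high accuracy with many variables. The descent in Lemma 5 takes a number of steps polynomial in $R$ and $1/\varepsilon$, so inverse polynomial tolerances are tractable when $R$ is polynomial. Also, the curves built in Lemma 10 may have many components. We do not determine the complexity of $\mathrm{KKT}_1$ under the promise that the feasible curve is connected.
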